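# A Law-of-Cosines Analysis of the Optimization Landscape for Robust M-Estimation of Location

Claude

*Autonomous unpublished manuscript*

***Abstract*—In this paper, we give a short proof of the landscape theorem of Yang, Zhao, and Sun for robust M-estimation of location under bounded noise. The theorem states that the objective is strongly convex near a stationary point, is one-point strongly convex far from it, and has a single minimum when the noise is small. We obtain all of these conclusions from one scalar identity, a weighted law of cosines. The proof needs no formula for the Hessian, no eigenvalue inequality, and no matching of the two regions. It uses a weaker assumption on the loss and tolerates three times as much noise. A separate short argument gives the sharp noise threshold, which is six times the original one.**

***Index Terms*—Robust location estimation, M-estimator, non-convex landscape, law of cosines, bounded noise.**

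## I. Introduction

Locating the center of noisy observations is among the basic tasks of statistics. Since one outlier can move the sample mean arbitrarily far, it is common to use an M-estimator [1], which replaces the squared error by a loss of slower growth. Many such losses make the objective non-convex. It is then unclear whether a local search finds the global minimum.

One line of research addresses this question for regression under random sampling [2], [3]. Another concerns the mean shift algorithm [4], whose objective has the same form as ours up to sign. There, [5] and [6] show that the Hessian is nonsingular at every stationary point when the bandwidth is large relative to the radius of the data.

For location estimation with deterministic bounded noise, Yang, Zhao, and Sun [7] describe the entire landscape. Their proof, the only one known to us, has four stages. It first writes each stationary point as a weighted mean. It then computes the Hessian and bounds the two ends of its spectrum by separate chains of Weyl's inequality and rank-one estimates. Next, it treats the far region by the Cauchy–Schwarz inequality and a case distinction on the noise level. Finally, it makes the near and far regions overlap to deduce uniqueness.

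In this paper, we replace these stages by a single identity involving two points $\boldsymbol a$ and $\boldsymbol b$. Taking $\boldsymbol b$ to be the ground truth gives the error bound, and taking it to be a stationary point gives one-point strong convexity. In both cases, one only checks the sign of a term. Symmetrizing in $\boldsymbol a$ and $\boldsymbol b$ gives strong convexity, smoothness, and uniqueness together.

The algebra behind the identity is classical. For power losses, its symmetrized form is a standard tool for the $p$-Laplace equation [8, Sec. 10]. A related expansion of squared distances appears in the ascent proof for mean shift [4]. The bound (4) below on the residuals at a stationary point is also used in [6] and [7]. Our contribution is to show that the one identity yields the whole landscape theorem.

The complete proof consists of identity (3) and Appendices A–D. Section IV contains additional results that this proof does not use.

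## II. Problem Formulation

We observe $n$ points of $\mathbb R^p$,

$$\boldsymbol x_i=\boldsymbol\mu^\star+\boldsymbol\varepsilon_i,\qquad i=1,\dots,n, \tag{1}$$

with unknown location $\boldsymbol\mu^\star$ and noise vectors $\boldsymbol\varepsilon_i$. Writing $d_i(\boldsymbol\mu)=\|\boldsymbol\mu-\boldsymbol x_i\|$ for the Euclidean distance to the $i$-th sample, the M-estimator solves

$$\min_{\boldsymbol\mu\in\mathbb R^p}\quad \mathcal L(\boldsymbol\mu)=\frac1n\sum_{i=1}^n\ell\big(d_i^2(\boldsymbol\mu)\big). \tag{2}$$

**Assumption 1.** *The function $\ell:[0,\infty)\to\mathbb R$ is twice differentiable, and there are constants $L,U>0$ with $L\le\ell'\le U$ and $|\ell''|\le U$.*

*Remark 2.* The assumption in [7] also requires $|\ell''|\ge L$, so it implies ours. Read literally, it admits no loss at all: the mean value theorem would give $|\ell'(t)-\ell'(0)|\ge Lt$, although $\ell'$ is bounded. The proofs in [7] never use the extra requirement, and we drop it so that the results have content. For example, $\ell(t)=t/10+\ln(1+t)$ satisfies Assumption 1 and makes each summand of (2) non-convex.

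## III. Geometric Analysis

The noise model and the numbering of the results follow [7].

**Assumption 3** (Worst-case Noise). *For some $\kappa\ge0$, every noise vector satisfies $\|\boldsymbol\varepsilon_i\|\le\kappa$.*

Throughout, $\hat{\boldsymbol\mu}$ is an arbitrary stationary point of $\mathcal L$, and $\mathcal B(\boldsymbol a,r)$ is the closed ball with center $\boldsymbol a$ and radius $r\ge0$. With the positive weights $w_i(\boldsymbol a)=\ell'(d_i^2(\boldsymbol a))$, the gradient is $\nabla\mathcal L(\boldsymbol a)=\frac2n\sum_i w_i(\boldsymbol a)(\boldsymbol a-\boldsymbol x_i)$. The law of cosines in the triangle $\boldsymbol a,\boldsymbol b,\boldsymbol x_i$ reads

$$2\langle\boldsymbol a-\boldsymbol x_i,\boldsymbol a-\boldsymbol b\rangle=\|\boldsymbol a-\boldsymbol b\|^2+d_i^2(\boldsymbol a)-d_i^2(\boldsymbol b).$$

Hence, for all $\boldsymbol a,\boldsymbol b\in\mathbb R^p$,

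$$\boxed{\;\langle\nabla\mathcal L(\boldsymbol a),\boldsymbol a-\boldsymbol b\rangle=\frac1n\sum_{i=1}^n w_i(\boldsymbol a)\Big(\|\boldsymbol a-\boldsymbol b\|^2+d_i^2(\boldsymbol a)-d_i^2(\boldsymbol b)\Big).\;} \tag{3}$$

The choice $\boldsymbol b=\boldsymbol\mu^\star$ locates the stationary points.

**Proposition 4** (Error Bound). *Let $\ell'>0$ and let Assumption 3 hold. Then $\mathcal L$ attains its global minimum, and every stationary point lies in $\mathcal B(\boldsymbol\mu^\star,\kappa)$. In particular,*

$$d_i(\hat{\boldsymbol\mu})\le2\kappa,\qquad i=1,\dots,n. \tag{4}$$

Symmetrizing (3) describes the landscape near $\hat{\boldsymbol\mu}$.

**Theorem 5** (Local Strong Convexity and Smoothness). *Under Assumptions 1 and 3, let $0\le R<\sqrt{L/(2U)}-2\kappa$. Then every $\boldsymbol\mu\in\mathcal B(\hat{\boldsymbol\mu},R)$ satisfies*

$$\alpha\boldsymbol I\preceq\nabla^2\mathcal L(\boldsymbol\mu)\preceq\beta\boldsymbol I,$$

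*where $\alpha=2L-4U(R+2\kappa)^2>0$ and $\beta=2(L+U)$.*

The radius and both constants are those obtained in [7]. The choice $\boldsymbol b=\hat{\boldsymbol\mu}$ in (3) describes the landscape far from $\hat{\boldsymbol\mu}$.

**Theorem 6** (One-point Strong Convexity). *Under Assumptions 1 and 3, let $r\ge4\kappa$. Then every $\boldsymbol\mu\notin\mathcal B(\hat{\boldsymbol\mu},r)$ satisfies*

$$\langle\nabla\mathcal L(\boldsymbol\mu),\boldsymbol\mu-\hat{\boldsymbol\mu}\rangle\ge L\|\boldsymbol\mu-\hat{\boldsymbol\mu}\|^2 .$$

The radius $4\kappa$ has a plain meaning: beyond it, every sample is closer to $\hat{\boldsymbol\mu}$ than to $\boldsymbol\mu$. The coefficient $L$ is valid on the whole exterior region. The coefficient computed in the proof in [7] depends on $\boldsymbol\mu$ and tends to zero at infinity when $\kappa>0$.

**Corollary 7** (Unique Minimum). *Under Assumptions 1 and 3, let*

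$$\kappa<\frac12\sqrt{\frac{L}{2U}}.$$

*Then $\mathcal L$ has exactly one stationary point. This point is the global minimizer and lies within distance $\kappa$ of $\boldsymbol\mu^\star$.*

In [7], the factor is $1/6$ instead of $1/2$, because the ball of Theorem 5 must reach the region of Theorem 6. Our proof compares two stationary points directly and does not use Theorem 6.

The Cauchy, Geman–McClure, and Welsch losses have $\ell'(t)\to0$ as $t\to\infty$, so they satisfy the bounds of Assumption 1 only on bounded intervals. The same proofs cover this case. If $\ell'>0$ everywhere and the bounds hold on $[0,D^2]$, then Theorem 5 holds provided $R+2\kappa<D$, and Corollary 7 holds provided $2\kappa\le D$. Theorem 6 then holds at the points with $\|\boldsymbol\mu-\hat{\boldsymbol\mu}\|+2\kappa\le D$.

## IV. Further Consequences

### A. Sharp noise threshold

Combined with Hoeffding's lemma, identity (3) gives the best possible constant in Corollary 7.

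**Theorem 8** (Sharp Threshold). *Let $\ell$ be twice differentiable with $\ell'>0$ and $\ell''\ge-\lambda\ell'$ for some $\lambda>0$. If Assumption 3 holds with $\kappa<1/\sqrt{2\lambda}$, then $\mathcal L$ has exactly one stationary point, its global minimizer. Under Assumption 1, one may take $\lambda=U/L$, so that $\kappa<\sqrt{L/(2U)}$ suffices.*

The hypothesis holds on all of $[0,\infty)$ for the following losses, where $\phi>0$.

| Loss | $\ell(t)$ | $\lambda$ | Condition |
|---|---|---|---|
| Cauchy | $\phi\ln(1+t/\phi)$ | $1/\phi$ | $\kappa^2<\phi/2$ |
| Geman–McClure | $t/(\phi+t)$ | $2/\phi$ | $\kappa^2<\phi/4$ |
| Welsch | $\frac\phi2(1-e^{-t/\phi})$ | $1/\phi$ | $\kappa^2<\phi/2$ |

The Welsch case is known. It follows from the log-concavity of a Gaussian mixture with nearby centers; see [9, Sec. 5.5] for the underlying variance identity in one dimension.

To see that the threshold is sharp, let $L<U$ and $\kappa>\sqrt{L/(2U)}$. Take $p=1$, $\mu^\star=0$, and the two samples $\pm\kappa$. For $0<\tau\le(U-L)/2$, a loss with

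$$\ell'(t)=L+\tau-\tau\tanh\big(U(t-\kappa^2)/\tau\big)$$

satisfies Assumption 1. For small $\tau$,

$$\mathcal L''(0)=2\ell'(\kappa^2)+4\kappa^2\ell''(\kappa^2)=2(L+\tau)-4U\kappa^2<0 .$$

The even function $\mathcal L$ therefore attains its minimum away from $0$, and so has at least two global minimizers.

### B. Convergence of gradient descent

Global convergence of gradient descent is asserted in [7] and illustrated numerically. It can be verified as follows. Under the hypotheses of Corollary 7, let $\boldsymbol\mu_{k+1}=\boldsymbol\mu_k-\eta\nabla\mathcal L(\boldsymbol\mu_k)$ with $0<\eta\le1/(4U)$. Then $\boldsymbol\mu_{k+1}$ is a convex combination of $\boldsymbol\mu_k$ and the samples, in which the samples have total weight at least $2\eta L$. Each step thus multiplies the distance to $\mathcal B(\boldsymbol\mu^\star,\kappa)$ by at most $1-2\eta L$.

Fix $\rho$ with $2\kappa<\rho<\sqrt{L/(2U)}$. From any initialization, the iterates eventually stay in $\mathcal B(\boldsymbol\mu^\star,\rho-\kappa)$, which contains $\hat{\boldsymbol\mu}$. All $d_i$ are at most $\rho$ on this ball, so the argument of Appendix B gives $(2L-4U\rho^2)\boldsymbol I\preceq\nabla^2\mathcal L\preceq4U\boldsymbol I$ there. The gradient step is therefore a contraction on the ball, and the iterates converge linearly to $\hat{\boldsymbol\mu}$.

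## V. Conclusion

We have derived the error bound, the two benign regions, and the uniqueness result of [7] from a weighted law of cosines. Uniqueness turns out not to require any overlap of the regions, which both shortens the proof and enlarges the admissible noise level. The same identity also leads to the sharp threshold $\sqrt{L/(2U)}$.

## Appendix A: Proof of Proposition 4

Take $\boldsymbol b=\boldsymbol\mu^\star$ in (3). Since $d_i(\boldsymbol\mu^\star)\le\kappa$, every summand is positive when $\|\boldsymbol a-\boldsymbol\mu^\star\|>\kappa$. Thus, outside $\mathcal B(\boldsymbol\mu^\star,\kappa)$, the function $\mathcal L$ has no stationary point and increases along each ray from $\boldsymbol\mu^\star$. Its minimum over this compact ball is therefore global. The triangle inequality gives (4). ∎

## Appendix B: Proof of Theorem 5

Let $\boldsymbol a$ and $\boldsymbol b$ be within distance $\rho$ of every sample. Put $\boldsymbol h=\boldsymbol a-\boldsymbol b$ and $\delta_i=d_i^2(\boldsymbol a)-d_i^2(\boldsymbol b)$. Adding (3) to its copy with $\boldsymbol a$ and $\boldsymbol b$ exchanged gives

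$$\langle\nabla\mathcal L(\boldsymbol a)-\nabla\mathcal L(\boldsymbol b),\boldsymbol h\rangle=\frac1n\sum_{i=1}^n\Big[\big(w_i(\boldsymbol a)+w_i(\boldsymbol b)\big)\|\boldsymbol h\|^2+\big(w_i(\boldsymbol a)-w_i(\boldsymbol b)\big)\delta_i\Big].$$

By Assumption 1, the weights lie in $[L,U]$ and $|w_i(\boldsymbol a)-w_i(\boldsymbol b)|\le U|\delta_i|$. Factoring the difference of squares gives $|\delta_i|\le2\rho\|\boldsymbol h\|$. Hence

$$(2L-4U\rho^2)\|\boldsymbol h\|^2\le\langle\nabla\mathcal L(\boldsymbol a)-\nabla\mathcal L(\boldsymbol b),\boldsymbol h\rangle\le(2U+4U\rho^2)\|\boldsymbol h\|^2. \tag{5}$$

Now let $\boldsymbol\mu\in\mathcal B(\hat{\boldsymbol\mu},R)$, let $\boldsymbol v$ be a unit vector, and let $t>0$. By (4), we may take $\boldsymbol a=\boldsymbol\mu+t\boldsymbol v$, $\boldsymbol b=\boldsymbol\mu$, and $\rho=R+2\kappa+t$. Divide (5) by $t^2$ and let $t\downarrow0$. Since $4U(R+2\kappa)^2<2L$, we obtain $0<\alpha\le\boldsymbol v^\top\nabla^2\mathcal L(\boldsymbol\mu)\boldsymbol v\le\beta$. ∎

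## Appendix C: Proof of Theorem 6

Take $\boldsymbol a=\boldsymbol\mu$ and $\boldsymbol b=\hat{\boldsymbol\mu}$ in (3). By (4) and the triangle inequality, $d_i(\boldsymbol\mu)\ge4\kappa-2\kappa\ge d_i(\hat{\boldsymbol\mu})$. Every summand is therefore at least $L\|\boldsymbol\mu-\hat{\boldsymbol\mu}\|^2$. ∎

## Appendix D: Proof of Corollary 7

By (4), any two stationary points $\boldsymbol a,\boldsymbol b$ satisfy (5) with $\rho=2\kappa$. The middle term vanishes and $2L-16U\kappa^2>0$, so $\boldsymbol a=\boldsymbol b$. The global minimizer from Proposition 4 is thus the only stationary point. ∎

## Appendix E: Proof of Theorem 8

We use Hoeffding's lemma [10, (4.16)]: if a random variable $Z$ takes values in an interval of length $c$, then $\mathbb E e^{\theta Z}\le\exp(\theta\,\mathbb EZ+\theta^2c^2/8)$ for every real $\theta$.

We first compare $\ell$ with an exponential, as is done for utility functions in [11]. Since $e^{\lambda u}\ell'(u)$ is nondecreasing, we have $\ell'(u)\ge\ell'(t)e^{-\lambda(u-t)}$ for $u\ge t$, and the reverse inequality for $u\le t$. Integrating from $t$ to $s$ gives

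$$\ell(s)-\ell(t)\ge\frac{\ell'(t)}{\lambda}\big(1-e^{-\lambda(s-t)}\big)\qquad\text{for all }s,t\ge0. \tag{6}$$

Let $\boldsymbol b$ be stationary, let $\boldsymbol a\ne\boldsymbol b$, and define $\boldsymbol h$ and $\delta_i$ as in Appendix B. Put $W=\sum_i w_i(\boldsymbol b)$, draw the index $i$ with probability $w_i(\boldsymbol b)/W$, and set $Z=\delta_i$. Identity (3) with $\boldsymbol a$ and $\boldsymbol b$ exchanged says that $\mathbb EZ=\|\boldsymbol h\|^2$. The values $\delta_i=\|\boldsymbol a\|^2-\|\boldsymbol b\|^2-2\langle\boldsymbol x_i,\boldsymbol h\rangle$ lie in an interval of length $4\kappa\|\boldsymbol h\|$. By (6) and Hoeffding's lemma,

$$\mathcal L(\boldsymbol a)-\mathcal L(\boldsymbol b)\ge\frac{W}{n\lambda}\big(1-\mathbb Ee^{-\lambda Z}\big)\ge\frac{W}{n\lambda}\Big(1-e^{-\lambda(1-2\lambda\kappa^2)\|\boldsymbol h\|^2}\Big)>0.$$

Every stationary point is thus a strict global minimizer, so there is at most one. Proposition 4 shows that one exists. ∎
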